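# Limits of Moment-Based Latency Models for NoCs with Priority Arbitration and Bursty Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical models of priority-aware networks-on-chip (NoCs) describe each traffic class by a rate and one burst parameter. We determine how much latency information such a description can carry. Consider a line of routers with unit service time, priority for flits in transit, and independent classes with i.i.d. per-cycle arrivals. Let every link have load at most $1-\varepsilon$ and arrival variance at most $V$, where $V\ge2$. We prove that two moments per class determine the average latency within a factor $Ve^{O(1/\varepsilon)}$, for any number of routers and any traffic pattern. For small $\varepsilon$, this is tight up to the constant in the exponent. Two workloads can agree on the first $d$ moments and the inter-arrival distribution of every class, yet differ in average latency by a factor $Ve^{\Omega(1/\varepsilon)}/d^4$. The lower bound uses very long lines and bursts, and also applies to rings and meshes.

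## I. Introduction

Fast latency models are used in place of cycle-accurate NoC simulation during design exploration. Mandal et al. [1] built such a model for networks in which flits in transit have priority over new injections. They fit a generalized geometric (GGeo) distribution to each class by measuring its occupancy in a virtual queue. They then solve the fitted network approximately by a maximum entropy decomposition, and report average errors of about 10% or less on their benchmarks.

Two improvements suggest themselves: solve the fitted network more accurately, or measure more moments of the traffic. For a single priority link, two moments already give the exact mean waiting times. However, it is not clear what they determine once classes leave at different routers.

This work answers that question for lines, which are the building blocks of rings and meshes. In the model of Section III, with link loads at most $1-\varepsilon$ and link variances at most $V$, we obtain three results.

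- **A guarantee from two moments.** Workloads with the same first two moments have average latencies within a factor $Ve^{O(1/\varepsilon)}$ of each other, on a line of any length.
- **A matching lower bound.** For $V\ge2$ and small $\varepsilon$, even an exact solution of the fitted GGeo network can overestimate the average latency by a factor $Ve^{\Omega(1/\varepsilon)}$. Knowing $d$ moments and the inter-arrival distribution still leaves a gap of $Ve^{\Omega(1/\varepsilon)}/d^4$.
- **A small counterexample.** On four routers, at any fixed light load, the GGeo fit can overestimate the latency of one class by a factor proportional to the burst length.

These are worst-case results, and they do not contradict the measurements in [1].

## II. Related Work

The model in [1] extends a decomposition for geometric traffic [2] with the maximum entropy methods of Kouvatsos [3]. Its accuracy is evaluated by simulation. Exact mean delays are known for single priority queues [4] and for trees in which all traffic flows to the root [5], [6]. These formulas do not cover traffic that leaves after blocking other traffic.

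Moment bounds have mainly been studied for one station. Kingman's inequality [7] bounds the mean wait in a single-server queue, and the sharp bound is still under study [8]. The work closest in aim to ours is that of Gupta et al. [9], who show that two moments cannot determine the mean wait in an M/G/K queue. Gupta and Osogami [10] consider higher moments. Placing variance in rare, large jobs is a standard device in this literature, and we use it too. In our setting, the topology amplifies the gap exponentially while every link variance stays bounded.

Rings with transit priority are stable below full load [11], [12]. Coffman, Kahale and Leighton [13] bound the waiting time independently of ring size for symmetric Bernoulli traffic with geometric path lengths. Bradley [14] bounds the queue lengths for uniform destinations. In contrast, our upper bound allows any traffic pattern on a line and needs only finite variances. Our Appendix A traces busy periods backward through upstream routers, an idea familiar from ring stability proofs such as [11].

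## III. Background and Overview

**Network model.** Link $j$ joins node $j$ to node $j+1$ and carries one flit per cycle. Each node has an unbounded FIFO injection queue, with ties broken by a fixed class order. An injected flit moves one link per cycle until it reaches its destination, where its slot can be reused at once. A node with a waiting flit injects whenever the passing slot is empty.

*Slot $t$* is the slot that passes node $j$ in cycle $t+j$. We index all arrivals by slots, and a flit may be injected in its arrival slot. Latency is waiting time plus the number of links traversed.

**Input traffic model.** Each class has a source, a destination, and a law for its number $a$ of arrivals per slot. Arrivals are independent across slots and classes. A choice of laws for all classes is a *workload*. We have an *$(\varepsilon,V)$-line* if, for every link, the total per-slot arrivals of the classes using it have mean at most $1-\varepsilon$ and variance at most $V$. All quantities refer to the stationary regime, obtained by applying Loynes' construction [15] node by node.

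The law $\mathrm{GGeo}(\lambda,b)$ has rate $\lambda$ and mean burst length $b=1/(1-p_b)$, where $p_b$ is the burst probability of [1]:
$$
\Pr(a=i)=\lambda b^{-2}(1-1/b)^{i-1}\quad(i\ge1),\qquad \mathbb E a^2=\lambda(2b-1).
$$
The case $b=1$ is Bernoulli traffic.

A unit-rate virtual queue fed by any law of rate $\lambda$ has mean occupancy $\mathbb E[a(a-1)]/(2(1-\lambda))$. Hence, with exact measurements, the calibration in [1] returns the GGeo law with the same first two moments. We call this the *GGeo fit*. The distribution of the time between consecutive flits is determined by $\lambda$ and $\Pr(a=0)$.

**TABLE I: Main notation**

| Symbol | Meaning |
|---|---|
| $A_S(s,t]$ | Arrivals of the classes in $S$ during slots $s+1,\dots,t$ |
| $\tilde A_S(s,t]$ | The same count minus its mean |
| $A_j(s,t]$ | Arrivals of all classes that use link $j$ |
| $G_{i,j}(t)$ | Flits that need link $j$ and wait at nodes $1,\dots,i$ after slot $t$ |
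| $F_j(t)$ | Transit backlog $G_{j-1,j}(t)$ of node $j$; $F_1=0$ |
| $L$ | Average latency over all flits |

**Theorem 1.** *Let $0<\varepsilon<1$, $V\ge1$ and $\beta=3\cdot10^4\,V\varepsilon^{-4}e^{8/\varepsilon}$. On an $(\varepsilon,V)$-line, a node whose own arrivals have rate $\lambda>0$ and variance $v$ has mean waiting time at most $\beta+v/(\varepsilon\lambda)$. If two workloads on this line agree on the first two moments of every class, their average latencies differ by a factor of at most $4\beta$.*

**Theorem 2.** *There are constants $c,\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, $V\ge2$ and $d\ge2$, there is an $(\varepsilon,V)$-line with three workloads $0,1,2$ that differ in at most one class and satisfy:*

1. *All classes of workload 0 are GGeo, and its average waiting time is at least $Ve^{c/\varepsilon}$.*
2. *Every class has the same first $d$ moments in all three workloads, and the same inter-arrival distribution in workloads 1 and 2.*
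3. *Their average latencies satisfy $\min(L_0,L_1)\ge Ve^{c/\varepsilon}d^{-4}L_2$.*

Workload 0 is the GGeo fit of workload 2, so solving the fitted network exactly incurs the full factor in item 3. Any model that reads only $d$ moments and the inter-arrival distributions gives one answer for workloads 1 and 2. It therefore errs on one of them by at least the square root of that factor.

Together, the theorems show that the worst-case latency ratio left open by these statistics is
$$
V\,e^{\Theta(1/\varepsilon)}\qquad\text{for small }\varepsilon,\quad V\ge2,\quad 2\le d\le e^{c/(8\varepsilon)}.
$$

We use Kingman's inequality [7] in the following form. If $S_\ell$ is a centered random walk with step variance $v$ and $\gamma>0$, then
$$
\mathbb E\sup_{\ell\ge0}(S_\ell-\gamma\ell)\le v/(2\gamma).\tag{1}
$$

## IV. Systematic Derivation of the Bounds

### A. Upper bound from two moments

This subsection proves Theorem 1. Put
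$$
\gamma=\varepsilon/4,\qquad \eta=e^{-2/\varepsilon},\qquad B=10^4V\varepsilon^{-3}\eta^{-4},
$$
so that $\beta=3B/\varepsilon$. Define the envelope
$$
\hat F_j(t)=\sup_{s\le t}\,[F_j(s)-\gamma(t-s)].
$$
We show by induction on $j$ that $\mathbb E\hat F_j(t)\le B$. The case $j=1$ is trivial.

**Contribution of one node.** Fix $m\le j$ and a slot $t$, and suppose $\mathbb E\hat F_m\le B$. Let $C$ be the set of classes with source $m$ that use link $j$. Let $r_m$ and $v_m$ be their total rate and variance. Let $O$ be the set of all other classes that use link $m$. Define
$$
\begin{aligned}
P_m&=\hat F_m(t)+Z_m, & Z_m&=\sup_{s\le t}\,[\tilde A_O(s,t]-\gamma(t-s)],\\
\tau_m&=\Big\lceil\frac{P_m-G_{m-1,j}(t)}{r_m+\varepsilon/2}\Big\rceil, & \Delta_m&=\tilde A_C(t-\tau_m,t],
\end{aligned}
$$
$$
U_m=\sup_{s\le t-\tau_m}\,\big[\tilde A_C(s,t-\tau_m]-\tfrac\varepsilon2(t-\tau_m-s)\big].
$$
We have $\tau_m\ge0$ because $G_{m-1,j}\le F_m\le\hat F_m$. We claim that
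$$
G_{m,j}(t)\le G_{m-1,j}(t)+r_m\tau_m+\Delta_m+U_m.\tag{2}
$$

Let $s\le t$ be the last slot after which the queue of node $m$ is empty. If $s\ge t-\tau_m$, all flits waiting at $m$ arrived in $(t-\tau_m,t]$, and (2) follows. Otherwise, since link $m$ is busy throughout $(s,t]$,
$$
\begin{aligned}
G_{m,j}(t)\le G_{m,m}(t)&=F_m(s)+A_m(s,t]-(t-s)\\
&\le P_m+\tilde A_C(s,t]-\tfrac\varepsilon2(t-s)\\
&\le P_m-\tfrac\varepsilon2\tau_m+\Delta_m+U_m .
\end{aligned}
$$
The choice of $\tau_m$ gives $P_m-\frac\varepsilon2\tau_m\le G_{m-1,j}(t)+r_m\tau_m$. This proves (2).

The window length $\tau_m$ depends only on arrivals upstream of $m$ and arrivals in $O$. It is thus independent of the arrivals in $C$. By (1),
$$
\mathbb EZ_m\le\frac{2V}\varepsilon,\qquad
\mathbb EU_m\le\frac{v_m}\varepsilon,\qquad
\mathbb E\tau_m\le\frac2\varepsilon\Big(B+\frac{2V}\varepsilon\Big)+1\le\beta.\tag{3}
$$
Given all arrivals outside $C$ at nodes $1,\dots,m$, the variable $\Delta_m$ has mean zero and variance $v_m\tau_m$. Hence, for fixed $j$ and $t$, the $\Delta_m$ are martingale differences in $m$, and $\mathbb E\Delta_m^2\le v_m\beta$.

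**Combining the nodes.** Let $p_m=r_m/(r_m+\varepsilon/2)$. Then (2) implies
$$
G_{m,j}(t)\le(1-p_m)G_{m-1,j}(t)+p_mP_m+r_m+\Delta_m+U_m.
$$
Apply this for $m=1,\dots,j-1$. With $\pi_m=\prod_{m<l<j}(1-p_l)$ and $w_m=p_m\pi_m$, we obtain
$$
F_j(t)\le Y(t)+\sum_{m<j}\big[w_mZ_m+\pi_m(r_m+\Delta_m+U_m)\big],
\qquad Y=\sum_{m<j}w_m\hat F_m.
$$
All the sets $C$ use link $j$, so $\sum r_m\le1$ and $\sum v_m\le V$. Since $1-p_m\ge e^{-2r_m/\varepsilon}$,
$$
\sum_{m<j}w_m=1-\prod_{m<j}(1-p_m)\le1-\eta.
$$
By (3) and the orthogonality of the $\Delta_m$, the stationary process $\xi=(F_j-Y)^+$ satisfies
$$
\mathbb E\xi\le\frac{3V}\varepsilon+1+\sqrt{V\beta}\le\frac{178\,V}{\varepsilon^2\eta^2}.\tag{4}
$$

**Returning to the envelope.** The process $F_j$ decreases by at most one per slot. Also, $Y(x)\le Y(0)+(1-\eta)\gamma|x|$ for $x\le0$.

Suppose that $y=F_j(s)-\gamma|s|-Y(0)>0$ for some $s\le0$, and put $H=y+\eta\gamma|s|$. The two facts above give
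$$
\xi(x)\ge H-(x-s)\qquad(s\le x\le0).
$$
If $|s|\le H/2$, then $y\le2\xi(0)$. Otherwise, each integer $x\in[s,s+H/2]$ is negative and satisfies $\xi(x)\ge H/2>\eta\gamma|x|/2$. There are more than $H/2$ such integers. In both cases,
$$
\hat F_j(0)\le Y(0)+2\xi(0)+2\,\#\{x<0:\xi(x)>\eta\gamma|x|/2\}.
$$
By stationarity, the count has mean at most $2\mathbb E\xi/(\eta\gamma)$. Therefore (4) gives
$$
\mathbb E\hat F_j\le(1-\eta)B+\frac{18}{\varepsilon\eta}\,\mathbb E\xi
\le(1-\eta)B+\frac{3204\,V}{\varepsilon^3\eta^3}\le B.
$$
This completes the induction.

**Waiting time and latency.** Take $j=m$ in (2) and (3). A node with own rate $\lambda$ and variance $v$ has mean queue length at most $\lambda\beta+v/\varepsilon$. Little's law gives the first claim.

Let $\bar H\ge1$ be the average path length. Let $D$ be the sum of all class variances divided by the sum of all class rates. The first claim gives $L\le\bar H+\beta+D/\varepsilon$.

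Conversely, $a$ simultaneous arrivals at a node wait at least $a(a-1)/2$ slots in total. Hence
$$
L\ge\bar H+(D-1)/2\ge(\bar H+D)/2.
$$
Both bounds depend only on two moments, and their ratio is at most $4\beta$. ∎

### B. Hiding short bursts from the moments

The next lemma adds frequent short bursts to a GGeo law without changing its first $d$ moments.

**Lemma 1.** *Let $\mu_0=\mathrm{GGeo}(\lambda,b)$, with $0<\lambda\le1/4$ and integer $b\ge80d^2$. Put $\alpha=\lambda/(768d^4)$. There are laws $\mu_1,\mu_2$ on the nonnegative integers with the same first $d$ moments as $\mu_0$, such that*
$$
\mu_1(0)=\mu_2(0)=\mu_0(0)-\alpha,\qquad \mu_1(1)=\mu_0(1)+\alpha,\qquad \mu_2(8)\ge\alpha.
$$

*Proof.* Let $q$ be a polynomial of degree at most $d$, and let $u=\max_{[0,b]}|q|$. Markov's inequality for polynomials states that $|q'|\le2d^2u/b$ on $[0,b]$.

Thus $|q|\ge u/2$ on a subinterval of length $b/(4d^2)\ge20$. This subinterval contains at least $b/(8d^2)$ integers from $\{9,\dots,b\}$. For $z\in\{1,8\}$ it follows that
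$$
|q(z)-q(0)|\le\frac{16d^2u}{b}\le\frac{256d^4}{b^2}\sum_{i=9}^b|q(i)|.
$$
By the Hahn–Banach theorem, there are weights $\phi_z(i)$, supported on $\{9,\dots,b\}$ and bounded in absolute value by $256d^4/b^2$, such that
$$
\sum_i\phi_z(i)q(i)=q(z)-q(0)\quad\text{for all such }q.
$$
Let $\delta_z$ be the point mass at $z$. The measure $\mu_0+\alpha(\delta_z-\delta_0-\phi_z)$ has the same mass and first $d$ moments as $\mu_0$. It is nonnegative, because $\mu_0(0)>\alpha$ and $\mu_0(i)\ge\lambda/(3b^2)$ for $1\le i\le b$. Take $z=1$ for $\mu_1$ and $z=8$ for $\mu_2$. ∎

Short bursts of a high-priority class can help downstream traffic, since they leave empty slots behind when they exit.

**Lemma 2.** *Suppose node 1 injects only one class, with law $\mu_2$. Suppose the slots used by this class are empty at a later node, whose own arrivals are Bernoulli with rate $4\alpha$. Then the mean waiting time at the later node is at most $3/\alpha$.*

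*Proof.* Mark bursts of size 8 independently, so that each slot has a marked burst with probability exactly $\alpha$. Let $A^\circ$ count the marked flits, and let $Q^\circ$ be a unit-rate queue fed by them.

Node 1 injects in every slot in which $Q^\circ$ serves a flit. So at least $A^\circ(s,t]-Q^\circ(t)$ slots in $(s,t]$ are empty at the later node. If $A$ counts that node's arrivals, its queue length is at most
$$
\sup_{s\le t}\big(A(s,t]-A^\circ(s,t]\big)+Q^\circ(t).
$$
The walk has drift $-4\alpha$ and step variance at most $68\alpha$. By (1), the mean queue length is at most $8.5+28\alpha/(1-8\alpha)\le12$. Divide by $4\alpha$. ∎

### C. Amplifying bursts along a line

A long burst delays other classes, which later release their backlog in an *echo*. We merge the echoes of many sources in a tree laid out along the line. Each level multiplies their frequency by a large constant $k$ and divides their duration by about 5. Mean waiting time is quadratic in duration, so each level gains a factor of about $k/25$. A level uses $O(\varepsilon)$ of the link capacity, which leaves room for $\Theta(1/\varepsilon)$ levels.

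Two obstacles must be handled. First, copying a single pulse to another class weakens its rate, so we use a train of alternating pulses of decreasing length. Each copy loses the first pulse and inverts the rest. Second, an echo must pass other subtrees without disturbing them, so we accompany it with a compensating class called a *shield*.

**Parameters.** Assume $V$ is an integer, which loses at most a factor of 2. Set
$$
h=2\varepsilon,\qquad k=10^{18},\qquad K=\lfloor1/(4kh)\rfloor,\qquad J=K+1,
$$
$$
\nu=k^{K-1},\qquad R=10^{7K},\qquad M=V\nu R.
$$
We take $\varepsilon_0$ small enough for all estimates stated for large $K$. They are uniform in $V$ and $d$.

Every node injects one class, of one of four types:

- *Regular classes* are Bernoulli. The *gap* of a link is one minus its regular load. A *filler* is a regular class whose rate makes the gap of its first link exactly $3h$.
- *Burst classes* have law $\mathrm{GGeo}(V/(8M),M)$.
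- The *perforator* has law $\mu_i$ in workload $i$. Here Lemma 1 is applied with $b_*=M/\sqrt\nu$ and $\lambda_*=V/(8b_*)=1/(8R\sqrt\nu)$, and $\alpha=\lambda_*/(768d^4)$. Until the end of Section V-B, assume $b_*\ge80d^2$.
- *Probes* are Bernoulli with rate $4\alpha$ and use one link.

We build the line from left to right. To *remove* a class is to make the next node its destination.

A **generator** injects, at consecutive nodes, a filler, a burst class, and regular classes with rates
$$
r_j=h5^{-j}\quad(1\le j\le J),\qquad r_{J+1}=h.
$$
Its *outputs* are the classes with odd $j\le J$ and the class $J+1$. Its other classes are removed after its last node.

An **inverter** injects a filler and then a regular class of rate $2h$, called its *carrier*. The gaps of its two links are $3h$ and $h$.

> **Algorithm 1: Block$(m)$**
>
> 1. If $m=1$, append a generator. Otherwise append $k$ copies of Block$(m-1)$, and then remove their $k$ shields.
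> 2. Append an inverter. Its carrier is the *signal* of this block. Then remove its filler and the classes left by step 1.
> 3. Append a second inverter. Its carrier is the *shield* of this block. If $m<K$, remove its filler.

The **amplifier** consists of node 1, which injects the perforator, followed by Block$(K)$. It has $\nu$ generators and $n\le2K\nu$ links. We then remove the perforator and append $N$ probe nodes. The last signal, shield and filler traverse all probe links.

**Load and variance.** A completed block with $m<K$ leaves regular load $4h$. The regular transit load at any filler is therefore at most $4hk(K-1)+2h\le1-3h$, so all filler rates are valid. Every gap is at least $h$. The other classes add at most $1/(4R)\le\varepsilon$ to any link load.

The Bernoulli classes on a link have total variance at most $1\le V/2$. A link carries at most one burst class and the perforator, each with variance at most $V/4$. Thus all three workloads give an $(\varepsilon,V)$-line.

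### D. Propagation of a single burst

We first follow a burst of size $X\in[M,2M]$ with all regular traffic treated as fluid. Put
$$
g_j=3h-\sum_{i\le j}r_i,\qquad t_j=X/g_j,\qquad I_j=(t_{j-1},t_j).
$$
The fluid backlog of the generator's outputs is
$$
f_0(t)=\sum_{\text{outputs }j}\big[(X-g_jt)^+-(X-g_{j-1}t)^+\big].
$$
An inverter transforms a transit backlog $f$ into the carrier backlog
$$
(\Phi f)(t)=\max_{0\le s\le t}\,[f(s)-f(t)-h(t-s)].
$$
Let $f_m=\Phi f_{m-1}$ and $T=\lceil M/h\rceil$. These functions are continuous and piecewise linear. Lemma 4 will relate them to the actual network.

**Lemma 3.** *All slopes of every $f_m$ lie in $[-9h/4,\,5h/4]$. Moreover, $t_J\le T$, $|I_J|\ge M5^{-J}/(9h)$, and $\Phi f_K\ge M5^{-J}/24$ on the second half of $I_J$.*

*Proof.* Say that a function *rises* if its slopes lie in $[3h/4,5h/4]$. Say that it *falls* if they lie in $[-9h/4,-7h/4]$.

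The $j$th term of $f_0$ has slope $r_j$ before $I_j$, slope $-g_j$ on $I_j$, and slope zero afterward. We have $\sum_{j\le J}r_j<h/4$. Hence $f_0$ rises before $I_1$, falls on $I_j$ for odd $j\le J$, and rises on $I_j$ for even $j\le J$. It falls on $I_{J+1}$ and then vanishes.

For $j\le J$, we have $11h/4\le g_j\le3h$ and $|I_j|=Xr_j/(g_jg_{j-1})$. This gives the bounds on $t_J$ and $|I_J|$. It also gives $|I_{j+1}|<|I_j|/3$ for $j<J$.

The function $\Phi f$ is the content of a fluid queue with net input rate $-h-f'$. Its slope equals this rate unless the queue is empty and the rate is negative, in which case the slope is zero. The map $z\mapsto-h-z$ preserves $[-9h/4,5h/4]$ and exchanges the rising and falling ranges. This proves the slope bound.

Suppose $f$ falls on $I_j$ and rises on $I_{j+1}$, where $j<J$. Then $\Phi f$ rises on $I_j$ by at least $\frac34h|I_j|$, which exceeds $\frac94h|I_{j+1}|$. So it stays positive on $I_{j+1}$ and falls there.

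By induction, for $m\le K$, the function $f_m$ alternately falls and rises on $I_{m+1},\dots,I_J$, starting with a fall. In particular $f_K$ falls on $I_J$, so $\Phi f_K$ rises there. On the second half of $I_J$, it is at least $\frac38h|I_J|\ge M5^{-J}/24$. ∎

We now restore the randomness. Put
$$
\sigma=M/2000^K,\qquad\theta=\sigma/(8T).
$$
A *staircase* over $(s,t]$ assigns an amplifier link to each slot, with link indices nondecreasing in time. Its *arrivals* are the flits that arrive in one of these slots and need the link assigned to that slot. Its *deviation* is the number of its regular arrivals minus their mean.

For a generator $u$, let $\mathcal E_u$ be the intersection of four events.

- **(E1)** The burst class of $u$ receives a burst of size $X\in[M,2M]$ in slot 1. No other burst-class arrival occurs in $(0,T]$.
- **(E2)** For all $\ell\ge1$, the burst classes and the perforator together receive at most $h\ell/2$ flits in $(-\ell,0]$.
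- **(E3)** In $(0,T]$, the perforator receives at most $\sigma/2$ flits, and never more than one per slot.
- **(E4)** Every staircase that ends in $[0,T]$, of any length $\ell$, has absolute deviation at most $\sigma/4+2\theta\ell$.

**Lemma 4.** *For large $K$, on $\mathcal E_u$, the last amplifier link is busy in every slot of the second half of $I_J$.*

**Lemma 5.** *For large $K$, under workload 0 or 1, (E1) has probability at least $V/(80M^2)$. Events (E2)–(E4) hold together with probability at least $3/4$, independently of the burst-class arrivals in $(0,T]$.*

The proofs are in Appendices A and B.

## V. Evaluation of Moment-Based Models

### A. Evaluation on four routers

The first example needs no amplifier. It is a variant of the structure that [1] calls contention at high priority.

**Proposition 1.** *Take $\lambda,b,d,\alpha$ as in Lemma 1. Let class 1 use links 1 and 2, class 2 use links 2 and 3, and class 3 use link 3. Class 2 is $\mathrm{GGeo}(\lambda,b)$, and class 3 is Bernoulli with rate $4\alpha$. The mean waiting time of class 3 is at least $\lambda b/16$ if class 1 has law $\mu_0$. It is at most $2304d^4/\lambda$ if class 1 has law $\mu_2$.*

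*Proof.* The upper bound is Lemma 2. For the lower bound, consider three independent events:

- Nodes 1 and 2 are empty after slot 0. This holds whenever link 2 is idle in slot 0, so it has probability at least $1-2\lambda\ge1/2$.
- Class 2 receives at least $b$ flits in slot 1. This has probability at least $\lambda/(3b)$.
- Class 1 receives no flit in $(0,b]$. This has probability at least $1-\lambda\ge3/4$.

Together they make class 2 occupy slots $1,\dots,b$. Such runs with different starting slots are disjoint, and they are independent of class 3. A class-3 flit arriving in the $i$th slot of a run waits at least $b-i+1$ slots. Its mean wait is therefore at least $\frac{\lambda}{8b}\cdot\frac{b^2}2$. ∎

### B. Evaluation on the amplifier

We now prove Theorem 2. Items 1 and 3 remain to be checked, since item 2 follows from Lemma 1.

**Workloads 0 and 1.** Fix a probe node, and let $Q(t)$ be its queue length. Condition on burst-class arrivals in $(0,T]$ that satisfy (E1). By Lemma 3, the second half of $I_J$ contains at least $\ell_0=M5^{-J}/(20h)$ slots.

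On $\mathcal E_u$, Lemma 4 shows that such a slot is available to the probe only if it carried the perforator. By (E2), the perforator's queue is empty after slot 0. By (E3), it then occupies exactly the slots in which it receives a single flit. Such an arrival has unconditional probability at most $\alpha+\lambda_*/b_*^2\le2\alpha$.

On $\mathcal E_u$, after the $i$th of these slots, $Q$ is therefore at least the number of probe arrivals minus the number of single perforator arrivals in those $i$ slots. Probe arrivals are independent of $\mathcal E_u$. By Lemma 5, the conditional mean of $Q\,\mathbf 1_{\mathcal E_u}$ at that time is at least
$$
\tfrac34\cdot4\alpha i-2\alpha i=\alpha i.
$$

Consider all generators and all time shifts of the events $\mathcal E_u$. By (E1), the occurrences have disjoint windows of $T$ slots. Stationarity and Lemma 5 give
$$
\mathbb EQ\ \ge\ \sum_u\sum_{t=1}^T\mathbb E[Q(t)\mathbf 1_{\mathcal E_u}]\ \ge\ \nu\cdot\frac V{80M^2}\cdot\frac{\alpha\ell_0^2}2.
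$$
Each probe thus has mean waiting time
$$
\frac{\mathbb EQ}{4\alpha}\ \ge\ \frac{V\nu\,25^{-J}}{256000\,h^2}\ \ge\ V\nu\,25^{-K}.
$$
Choose $N$ so large that the probes carry at least half of all flits. The average waiting time in each of workloads 0 and 1 is then at least $V\nu25^{-K}/2$.

**Workload 2.** By Lemma 2, each probe has mean latency at most $1+3/\alpha$, and the probes have total rate $4\alpha N$. The three classes crossing the probe links have total rate at most 1, so they add at most $N$ link traversals per slot.

All other contributions to the total latency per slot are independent of $N$, and they are finite by Theorem 1. Hence
$$
\limsup_{N\to\infty}L_2\le1+\frac3\alpha+\frac1{4\alpha}<\frac4\alpha.
$$
Fix $N$ large enough that $L_2\le4/\alpha$.

**Comparison.** Since $\alpha=1/(6144\,d^4R\sqrt\nu)$ and $\sqrt\nu=10^{9K-9}$, for large $K$ we have
$$
\frac{\min(L_0,L_1)}{L_2}\ \ge\ \frac{V\sqrt\nu\,25^{-K}}{49152\,R\,d^4}
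=\frac{V\,4^K}{49152\cdot10^9\,d^4}\ \ge\ \frac{V\,2^{K+1}}{d^4}.
$$
Also $V\nu25^{-K}/2\ge V2^{K+1}$. As $K\ge1/(16k\varepsilon)$, items 1 and 3 hold with $c=(\ln2)/(16k)$. The spare factor of 2 covers the rounding of $V$.

Finally, if $b_*<80d^2$, then $d^4>V2^{K+1}$ and the factor in item 3 is below 1. In that case, use the line built for $d=2$ and take all three workloads equal to workload 0. ∎

### C. Rings, meshes and scope

The examples use one direction of one line. They can be placed on an arc of a sufficiently large ring, or in one row or column of a mesh, with all other sources silent. Theorem 2 and Proposition 1 therefore hold for these architectures too.

Theorem 1 is proved only for lines with independent i.i.d. inputs. It does not cover traffic that wraps around a ring, turns in a mesh, or shares an injection queue between directions.

The constants in the two exponents are far apart, and we have not optimized them. The amplifier needs path lengths and burst lengths that are at least exponential in $1/\varepsilon$. It limits the guarantees that a general model can offer, and does not predict errors on chips of current size.

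## VI. Conclusion

We bounded the accuracy that moment-based traffic descriptions can achieve on priority-aware lines with independent i.i.d. inputs. For small $\varepsilon$ and $V\ge2$, the worst-case uncertainty in average latency is $Ve^{\Theta(1/\varepsilon)}$. Two moments already achieve this order, and neither an exact solver nor any fixed number of further moments improves it. The constant in the exponent and the upper bound for rings and meshes are not settled here.

## Appendix A

**Proof of Lemma 4.** Work on $\mathcal E_u$. All approximations below hold uniformly over integer $t\in[0,T]$.

*Tracing busy periods.* If $s\le t$ is the last slot after which node $j$ is empty, then
$$
G_{j,j}(t)=F_j(s)+A_j(s,t]-(t-s),\qquad F_j(s)\le G_{j-1,j-1}(s).\tag{5}
$$
Start at $t=0$ and iterate down to node 1. This bounds $G_{j,j}(0)$ by the arrivals of a staircase minus its length $\ell$. By (E2), (E4) and $2\theta\le h/2$,
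$$
G_{j,j}(0)\le(1-h)\ell+\sigma/4+2\theta\ell+h\ell/2-\ell\le\sigma.\tag{6}
$$

Now consider a staircase inside $(0,T]$. By (E3) and (E4), its arrivals differ from their regular mean by at most $\sigma$, apart from the burst $X$.

Suppose the burst class of $u$ uses none of the links $a,\dots,j$. Iterate (5), stopping at node $a$ or at time 0, whichever comes first. Using (6) and the fact that all gaps are at least $h$, we obtain
$$
G_{j,j}(t)\le\max_{0\le s\le t}[F_a(s)-h(t-s)]+2\sigma.\tag{7}
$$
Call a class *early* if its source precedes generator $u$. Apply (7) with $a=1$ to the link just before $u$. It shows that the early classes that enter $u$ have total backlog at most $2\sigma$.

*Groups of nodes.* Suppose no class leaves at nodes $a+1,\dots,j$, and link $j$ has gap $g$. Nodes $a,\dots,j$ then act as one queue, served in the slots that are empty at $a$. Lindley's formula and (6) show that its backlog is within $2\sigma$ of
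$$
\max_{0\le s\le t}\big[F_a(s)-F_a(t)-g(t-s)+\chi X\mathbf 1_{\{s=0<t\}}\big].\tag{8}
$$
Here $\chi=1$ if the burst class of $u$ uses link $j$, and $\chi=0$ otherwise.

*The generator.* Apply (8) to the group from the filler of $u$ through its class $j$, where $j=0$ denotes the burst class. For $t\ge1$, the group's backlog is within $4\sigma$ of $(X-g_jt)^+$. Taking differences, each output is within $8\sigma$ of its term in $f_0$.

The transit backlog entering the next inverter is therefore within $8(J+1)\sigma+2\sigma\le30K\sigma$ of $f_0$. At $t=0$, this follows from (6).

*An inverter.* Suppose its transit backlog is within $E\ge\sigma\ge1$ of some $f_m$. In (8), replacing $F_a$ by $f_m$ costs at most $2E$. Allowing real $s$ costs at most 1.

With $g=3h$, the resulting maximum is zero by Lemma 3. With $g=h$, it is $\Phi f_m$. Thus the two nodes together have backlog within $5E$ of $\Phi f_m$, and the filler has backlog at most $5E$. The carrier is within $10E$ of $\Phi f_m$.

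*Induction over blocks.* Let $E_m=30K\cdot300^{m-1}\sigma$. Consider the copy of Block$(m)$ containing $u$. We claim that the transit backlog at its first inverter is within $E_m$ of $f_{m-1}$. The case $m=1$ was proved above.

Assume the claim for $m$. The transit traffic at the second inverter consists of the signal and early classes, so its backlog is within $12E_m$ of $f_m$. The backlog at the two nodes of that inverter is then within $60E_m$ of $\Phi f_m$. The shield is within $120E_m$ of $\Phi f_m$.

Suppose $m<K$ and the block has later siblings. Let $a$ be the first node after the block, and let $j$ be the last link of its last sibling. The transit traffic at $a$ consists of the signal, the shield and early classes, all of which use link $j$. Moreover, $F_a$ is within $132E_m$ of
$$
f_m(t)+\Phi f_m(t)=\max_{0\le s\le t}[f_m(s)-h(t-s)].
$$
This function decreases at rate at most $h$. By (7), the later siblings' classes on link $j$ have total backlog
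$$
G_{j,j}(t)-F_a(t)\le264E_m+2\sigma\le266E_m.
$$

The transit traffic at the parent's first inverter consists of early classes, this block's signal, and the signals of any later siblings. Its backlog is therefore within $12E_m+266E_m\le E_{m+1}$ of $f_m$. This proves the claim.

*The last inverter.* On the second half of $I_J$, Lemma 3 shows that its backlog is at least
$$
\frac{M5^{-J}}{24}-60E_K=M\Big(\frac{0.2^K}{120}-6K\cdot0.15^K\Big).
$$
This is positive for large $K$. No class leaves between the inverter's two links, so the last link is busy. ∎

## Appendix B

**Proof of Lemma 5.** Recall that $1/h=O(K)$ and $T\le2M/h$. Events (E2)–(E4) do not involve burst-class arrivals in $(0,T]$, which gives the independence.

*Event (E1).* A burst class receives a burst in a given slot with probability $V/(8M^2)$. Its size lies in $[M,2M]$ with probability at least $e^{-1}-e^{-2}>1/5$. The expected number of bursts of all burst classes in $(0,T]$ is
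$$
\nu VT/(8M^2)\le1/(4Rh)\le1/2.
$$
Hence (E1) has probability at least $V/(80M^2)$.

*Event (E2).* The classes involved have total rate at most $1/(4R)$. For nonnegative i.i.d. variables with sums $S_\ell$, the maximal ergodic inequality gives
$$
\Pr\big(\sup_\ell S_\ell/\ell>x\big)\le\mathbb ES_1/x.
$$
Thus (E2) fails with probability at most $1/(2Rh)$.

*Event (E3).* Laws $\mu_0$ and $\mu_1$ put the same mass on sizes above 1. This mass is at most $\lambda_*/b_*=\nu V/(8M^2)$. A union bound and Markov's inequality bound the failure probability by
$$
\frac1{4Rh}+\frac{2\lambda_*T}\sigma\le\frac{1+2\cdot2000^K}{4Rh}.
$$

*Event (E4).* The regular arrivals of a fixed staircase of length $\ell$ form a sum of independent Bernoulli variables with total mean at most $\ell$. Its deviation $S$ therefore satisfies $\mathbb Ee^{\pm\theta S}\le e^{\theta^2\ell}$. The probability that it violates (E4) is at most $2e^{-\theta\sigma/4-\theta^2\ell}$.

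There are $\binom{\ell+n-1}{n-1}$ staircases of length $\ell$ with a given end time. Summing over lengths and end times, the failure probability is at most
$$
2(T+1)(1-e^{-\theta^2})^{-n}e^{-\theta\sigma/4}\le2(T+1)(2/\theta^2)^ne^{-\theta\sigma/4}.
$$
Since $\theta\ge h\,2000^{-K}/16$, we have
$$
\theta\sigma/4\ge hV\nu\,(2.5)^K/64.
$$
In comparison, $n\ln(2/\theta^2)=O(K^2\nu)$ and $\ln T=O(K+\ln V)$.

All three failure probabilities therefore tend to zero as $K\to\infty$, uniformly in $V$ and $d$. ∎
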